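# Tight Bounds on the Expressive Power of Temporal Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal graph neural networks pass messages either globally, across time points, or locally, within the current time point. Wałęga and Rawson characterised both mechanisms with Weisfeiler-Leman tests. They proved that the two are incomparable in general, and that the local one is strictly stronger when node colours never change. We strengthen these results to tight ones. We show that the characterisation is attained with width one and with a depth independent of the number of snapshots. For every set of admissible colour histories and every set of admissible edge histories, we determine whether the mechanisms are equivalent, strictly ordered, or incomparable. We then show that, on colour-persistent graphs with $n$ snapshots, simulating continuous global models by continuous local ones costs a factor of exactly $n$ in total width in the worst case. Finally, we exhibit a global model of width one that no local ReLU model can simulate, even with exact real arithmetic and on featureless graphs with four nodes.

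## Introduction

*Message-passing temporal graph neural networks* (MP-TGNNs) learn from graphs whose edges and node features evolve. In such a model, a node collects one message for every interaction in its past. In a *global* model, such as TGAT (Xu et al. 2020), the message describes the neighbour as it was at the time of the interaction. In a *local* model, such as the embedding module of TGN (Rossi et al. 2020), it describes the neighbour as it is now.

Wałęga and Rawson (2025) introduced this distinction and matched each type with a Weisfeiler-Leman test. They deduced that neither type subsumes the other, but that local models are strictly more expressive on *colour-persistent* graphs, where features do not change.

Their results raise several questions. The matching models are built separately for each input, from an auxiliary graph that grows with the number of snapshots. Must depth and width grow too? Colour-persistence is sufficient for local models to dominate. What is the exact condition, and when do global models dominate instead? Lastly, separating more nodes is not the same as computing more functions. Can a local model actually replace a global one, and at what cost?

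**Contributions.** We answer these questions as follows.

- We strengthen the Weisfeiler-Leman characterisation. On graphs with $N$ nodes, $N-1$ layers separate all separable nodes with a common timestamp, however many snapshots there are, and this is optimal (Theorem 1). One model of width one does this for all such graphs with, say, rational data (Theorem 2).

- We extend the comparison of the two types from two classes of graphs to all classes defined by colour histories and edge histories (Theorem 4). The outcome, shown in Table 1, depends on two conditions. Condition (L) says that the present colour of a node determines its colour at each past moment at which edges may occur. Condition (G) says that all edges have the same history, and that the colour at some moment of this history determines the present colour.

- We show that, on colour-persistent graphs with $n$ snapshots, a local model can compute the very same embeddings as a given global model using $n$ times its total width. For continuous models no smaller factor suffices, even for approximation (Theorem 6).

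- We show that the ordering on colour-persistent graphs fails for uniform expressiveness. Global and local ReLU models decide incomparable sets of properties already on featureless graphs (Theorem 8 and Corollary 9).

| | (G) holds | (G) fails |
|---|---|---|
| **(L) holds** | local $=$ global | local $>$ global |
| **(L) fails** | local $<$ global | incomparable |

*Table 1: Relative distinguishing power of MP-TGNNs.*

The main text gives proof sketches. Complete proofs are in the appendix.

## Background

**Temporal graphs.** A *temporal graph* $TG=(G_1,t_1),\dots,(G_n,t_n)$ has real time points $t_1<\dots<t_n$ and snapshots $G_i=(V,E_i,c_i)$. These are finite simple undirected graphs on a common node set, with colourings $c_i:V\to D\subseteq\mathbb R^{d_0}$. We write $\mathbf x_v(t_i)=c_i(v)$ and call $(v,t_i)$ a *timestamped node*. The graph is *colour-persistent* if $c_1=\dots=c_n$, *featureless* if all nodes always have one fixed colour, and *discrete* if $t_i=i$ for all $i$. The *temporal neighbourhood* of $(v,t)$ is
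$$\mathcal N(v,t)=\{(u,t_i)\mid t_i\le t,\ \{u,v\}\in E_i\}.$$

**Temporal message passing.** An MP-TGNN $\mathcal A$ with $L$ layers computes $\mathbf h^{(0)}_v(t)=\mathbf x_v(t)$ and
$$\mathbf h_v^{(\ell)}(t)=\mathsf{COM}^{(\ell)}\Big(\mathbf h_v^{(\ell-1)}(t),\ \mathsf{AGG}^{(\ell)}\{\!\{(\bigstar,g(t-s))\mid (u,s)\in\mathcal N(v,t)\}\!\}\Big).$$
Here $\{\!\{\cdot\}\!\}$ denotes a multiset, and $\mathsf{COM}^{(\ell)}$, $\mathsf{AGG}^{(\ell)}$ and $g$ are arbitrary vector-valued functions. The model is *global* if $\bigstar=\mathbf h_u^{(\ell-1)}(s)$ and *local* if $\bigstar=\mathbf h_u^{(\ell-1)}(t)$. Its *output* is $\mathbf h^{(L)}$. The *width* $d_\ell$ of layer $\ell$ is the dimension of $\mathbf h^{(\ell)}$, and the *total width* is $w(\mathcal A)=d_1+\dots+d_L$.

A model *distinguishes* two timestamped nodes if their embeddings differ at some layer. One type of model is *at least as expressive* as the other on a class of timestamped nodes if it can distinguish every pair from the class that the other type can.

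**Weisfeiler-Leman colours.** Let $\mathsf{glob}^0(v,t)=\mathsf{loc}^0(v,t)=\mathbf x_v(t)$ and
$$\begin{aligned}
\mathsf{glob}^{\ell+1}(v,t)&=\big(\mathbf x_v(t),\{\!\{(\mathsf{glob}^{\ell}(u,s),\,t-s)\mid(u,s)\in\mathcal N(v,t)\}\!\}\big),\\
\mathsf{loc}^{\ell+1}(v,t)&=\big(\mathbf x_v(t),\{\!\{(\mathsf{loc}^{\ell}(u,t),\,t-s)\mid(u,s)\in\mathcal N(v,t)\}\!\}\big).
\end{aligned}$$
By induction, the colour in round $\ell+1$ determines the colour in round $\ell$. Hence these colours induce the same partitions as relational 1-WL on the two knowledge graphs of Wałęga and Rawson (2025). Their Theorems 2, 3, 5 and 6 state the following.

> **(WR)** Equal $\mathsf{glob}^\ell$ colours imply equal embeddings at layer $\ell$ in every global model. For each temporal graph and each $L$, some global model satisfies the converse on that graph for all $\ell\le L$. The same holds for $\mathsf{loc}^\ell$ and local models.

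This also applies to timestamped nodes from different graphs. We shift time so that their timestamps agree, insert edgeless snapshots so that the time points agree, and take the disjoint union. None of these operations changes a colour or an embedding.

## Related Work

The closest work is that of Wałęga and Rawson (2025). Besides (WR), they prove incomparability on arbitrary graphs (their Theorems 11 and 12) and strict dominance of local models on colour-persistent graphs (their Theorem 13). Kummer et al. (2026) show that sparse subnetworks retain the characterisation on any finite collection of temporal graphs. Souza et al. (2022) and Heeg et al. (2025) study other temporal Weisfeiler-Leman tests. Stamm, Naima, and Schaub (2025) study a refinement that resembles $\mathsf{glob}$ but omits time differences, and bound its rounds by twice the number of temporal edges.

Gao and Ribeiro (2022) compare architectures that combine static and recurrent networks. The upper bound in Theorem 6 shares their idea of keeping a whole history in a node vector. Sälzer, Wałęga, and Lange (2025) study the uniform expressiveness of recursive, time-and-graph, and global models, but not of local ones. For static graphs, Rosenbluth, Tönshoff, and Grohe (2023) show that greater distinguishing power need not give greater uniform expressiveness.

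We use several known techniques. Theorem 2 directly adapts static results of Amir et al. (2023) and Bravo, Kozachinskiy, and Rojas (2024). The parity construction for Theorem 4 is inspired by Cai, Fürer, and Immerman (1992). Our lower bounds draw on communication complexity (Yao 1979), which Abelson (1980) studied for real-valued messages and Loukas (2020) applied to finite-precision static networks. Counting sign patterns is a standard way to handle real parameters (Goldberg and Jerrum 1995), and Kozachinskiy (2024) uses related VC-dimension bounds against infinite-precision one-layer transformers.

## Weisfeiler-Leman Characterisation with Optimal Depth and Width

We begin with depth. For a temporal graph with $N$ nodes and $n$ snapshots, the global knowledge graph has $Nn$ nodes, so the usual argument bounds the number of rounds by $Nn-1$. Each snapshot may recolour all nodes, and a distinction made in one snapshot may start a new chain of refinements in the next. Nevertheless, the dependence on $n$ can be removed.

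**Theorem 1.** *Let $\chi\in\{\mathsf{glob},\mathsf{loc}\}$, and let $(v,t)$ and $(u,t)$ belong to a temporal graph with $N$ nodes.*

- *If $\chi^{N-1}(v,t)=\chi^{N-1}(u,t)$,*
- *then $\chi^{\ell}(v,t)=\chi^{\ell}(u,t)$ for all $\ell\in\mathbb N$.*

*For arbitrary timestamped nodes from graphs with $N$ and $N'$ nodes, the same holds with $N+N'-1$ in place of $N-1$.*

*Proof sketch.* We partition the nodes by the messages received up to time $t_i$, disregarding their own colours. These partitions only get finer as $i$ grows. A snapshot delays stabilisation by at most the number of classes it adds, so all delays sum to at most $N-1$. ∎

The bound $N-1$ is optimal already for $n=1$: for infinitely many $N$, colour refinement needs $N-1$ rounds on some graph with $N$ nodes (Kiefer and McKay 2020). For two static graphs with $N$ nodes each, $(2-o(1))N$ rounds can be necessary (Krebs and Verbitsky 2015).

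Next, we remove the dependence of the model in (WR) on the input graph.

**Theorem 2.** *Fix countable sets of colours and of time points. For each of the two types there is one sequence of layers of width one such that, for all timestamped nodes $(v,t)$ and $(u,t')$ in all temporal graphs over these sets, and all $\ell$, the following are equivalent:*

- *$\mathbf h^{(\ell)}_v(t)=\mathbf h^{(\ell)}_u(t')$,*
- *$(v,t)$ and $(u,t')$ have the same Weisfeiler-Leman colour of that type in round $\ell$.*

*Proof sketch.* With generic real weights, a sum of exponentials is injective on the countably many multisets that can occur. ∎

## Relative Expressiveness for All Colour and Edge Histories

Colour-persistence restricts how a single node may evolve. We now consider every such restriction, together with every restriction on how a single edge may evolve. Seen from time $t$, the *age* of a time point $s\le t$ is $t-s$.

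**Definition 3.** A *colour history* is a function $\gamma:[0,\infty)\to D$. An *edge history* is a nonempty finite set $S\subseteq[0,\infty)$. Let $\mathcal C$ and $\mathcal E$ be nonempty sets of colour histories and edge histories. The class $\mathcal K(\mathcal C,\mathcal E)$ consists of all timestamped nodes $(v,t)$ in all temporal graphs such that:

- every node $u$ has some $\gamma\in\mathcal C$ with $\mathbf x_u(s)=\gamma(t-s)$ for all time points $s\le t$;
- for all nodes $u,w$, the set $\{t-t_i\mid t_i\le t,\ \{u,w\}\in E_i\}$ is empty or belongs to $\mathcal E$.

Age $r$ *determines* age $q$ if $\gamma(r)=\gamma'(r)$ implies $\gamma(q)=\gamma'(q)$ for all $\gamma,\gamma'\in\mathcal C$.

**Theorem 4.** *On any class $\mathcal K(\mathcal C,\mathcal E)$:*

- *local MP-TGNNs are at least as expressive as global ones if and only if*

  **(L)** *age $0$ determines every age in $\bigcup\mathcal E$;*

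- *global MP-TGNNs are at least as expressive as local ones if and only if*

  **(G)** *$\mathcal E=\{S\}$ for a single $S$, and some age in $S$ determines age $0$.*

*Whenever one type is at least as expressive as the other, this holds layer by layer.*

*Proof sketch.* Under either condition we recover one Weisfeiler-Leman colour from the other by an explicit recursion. If (L) fails, a single edge gives a counterexample. If (G) fails, we build a ladder whose rungs are pairs of nodes, and we break the symmetry of the first rung. Local messages carry this asymmetry to the last rung. However, the $i$th link of the ladder looks symmetric in the $i$th snapshot, so global messages never get to the end. ∎

Taking all histories, with at least two colours, recovers Theorems 11 and 12 of Wałęga and Rawson (2025). Taking constant colour histories and all edge histories recovers their Theorem 13. Theorem 4 also settles many new cases.

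- Local models are strictly more expressive whenever colours evolve by a fixed invertible rule, as periodic phases do, and at least two edge histories are allowed.
- Global models are strictly more expressive on a fixed network carrying arbitrary signals, as in traffic forecasting. Here $\mathcal E=\{\{0,\dots,n-1\}\}$ with $n\ge2$.
- On arbitrary contact networks whose colours record an irreversible infection, the types are incomparable. If colours also record the time since infection, local models are strictly more expressive.

## The Cost of Local Simulation

So far we have compared which nodes can be distinguished. We now ask whether one local model can compute the function computed by a global model.

**Definition 5.** A model *simulates* another on a class of temporal graphs if their outputs agree at all timestamped nodes of these graphs. A model is *continuous* if each $\mathsf{COM}^{(\ell)}$ is continuous, and each $\mathsf{AGG}^{(\ell)}$ is continuous in the embeddings whenever the number of messages and their time components are fixed.

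Continuous models may use sum, mean, maximum, softmax attention, and any time encoding.

**Theorem 6.** *Let $\mathcal P_n$ be the class of discrete colour-persistent temporal graphs with at most $n$ snapshots.*

1. *Every global MP-TGNN $\mathcal A$ is simulated on $\mathcal P_n$ by a local MP-TGNN $\mathcal B$ with the same number of layers and $w(\mathcal B)\le n\cdot w(\mathcal A)$. If $\mathcal A$ is continuous, so is $\mathcal B$.*
2. *For each $d\ge1$ there is a continuous global MP-TGNN $\mathcal A_d$, with three layers, scalar output and $w(\mathcal A_d)=d+4$, for which the following holds for every $n$. Any continuous local MP-TGNN $\mathcal B$ whose output differs from that of $\mathcal A_d$ by less than $1$ throughout $\mathcal P_n$ has $w(\mathcal B)\ge nd$.*

*Proof sketch.* For the upper bound, each node stores its global embeddings at all $n$ ages. For the lower bound, two adjacent nodes hold vectors $x,y\in\mathbb R^{2nd}$, spread over time, and $\mathcal A_d$ computes $\|x-y\|_1$. In $\mathcal B$ these nodes exchange only $2w(\mathcal B)$ reals. If $w(\mathcal B)<nd$, the Borsuk-Ulam theorem gives a unit vector $x$ for which $\mathcal B$ confuses $(x,x)$ with $(x,-x)$. ∎

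Since $nd/(d+4)\to n$ as $d\to\infty$, the factor $n$ cannot be replaced by any smaller number.

This lower bound uses real-valued colours. On featureless discrete graphs, a history is a finite bit string and fits into one real number. Indeed, by Theorems 2 and 4, a local model of width one with an arbitrary final function simulates any global model on these graphs. We show that standard networks cannot exploit such encodings.

**Definition 7.** A function between Euclidean spaces is *piecewise polynomial* if there are finitely many polynomials, its *tests*, such that it agrees with a polynomial map, a *piece*, on each set where the signs of all tests are fixed. An MP-TGNN is *piecewise polynomial* if:

- each $\mathsf{COM}^{(\ell)}$ is piecewise polynomial;
- each $\mathsf{AGG}^{(\ell)}$ applies a piecewise polynomial function $\mathsf{MSG}^{(\ell)}$ to every pair in the multiset, and then takes the sum, mean or maximum in each coordinate (returning $0$ on the empty multiset).

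The function $g$ is unrestricted. A model with scalar output *decides* a property if its output is positive exactly where the property holds.

This covers ReLU and threshold networks with arbitrary real weights, as well as sinusoidal time encodings. Let $Q$ be the following property of $(v,t)$: *in some snapshot at a time $s\le t$, a walk of length two leads from $v$ to a node of degree at least two.*

**Theorem 8.** *A global ReLU model with three layers of width one decides $Q$ on all discrete temporal graphs. No piecewise polynomial local MP-TGNN decides $Q$, even on featureless discrete temporal graphs with four nodes.*

*Proof sketch.* On a path with four nodes, $Q$ expresses that two sets $A,B$ of time points intersect. Given a local model for $Q$, we count sign patterns to obtain polynomially many sets of size at least $\sqrt n/2$ such that every $A$ with $|A|\le n/2$ avoids one of them. There are too many sets $A$ for this. ∎

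**Corollary 9.** *On featureless discrete temporal graphs, global and local piecewise polynomial MP-TGNNs decide incomparable sets of properties.*

*Proof.* Theorem 8 gives one direction. For the other, a two-layer local model with sum aggregation computes $\sum_{(u,s)\in\mathcal N(v,t)}|\mathcal N(u,t)|-1$. Take nodes $a,b,c$ with the edge $\{a,b\}$ at time $1$, and either the edge $\{b,c\}$ or no edge at time $2$. The output at $(a,2)$ is $1$ in the first case and $0$ in the second. The global colours of $(a,2)$ agree in the two graphs, because its only temporal neighbour is $(b,1)$. By (WR), no global model decides this property. ∎

## Conclusions

We have determined the depth and width needed to attain the temporal Weisfeiler-Leman tests, and the relative power of global and local models under all restrictions on colour and edge histories. On colour-persistent graphs local models distinguish more nodes. Yet they may need $n$ times the total width to compute what a global model computes, so a fixed local ReLU model cannot in general replace a global one. We leave open whether Theorem 8 extends to softmax attention, which Theorem 6 covers only with real-valued colours.

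## References

Abelson, H. 1980. Lower bounds on information transfer in distributed computations. *J. ACM* 27(2).

Amir, T.; Gortler, S.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Borsuk, K. 1933. Drei Sätze über die $n$-dimensionale euklidische Sphäre. *Fund. Math.* 20.

Bravo, C.; Kozachinskiy, A.; and Rojas, C. 2024. On dimensionality of feature vectors in MPNNs. *ICML*.

Cai, J.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4).

Gao, J.; and Ribeiro, B. 2022. On the equivalence between temporal and static equivariant graph representations. *ICML*.

Goldberg, P.; and Jerrum, M. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Heeg, F.; Sauer, J.; Mutzel, P.; and Scholtes, I. 2025. Weisfeiler and Leman follow the arrow of time. arXiv:2505.24438.

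Kiefer, S.; and McKay, B. 2020. The iteration number of colour refinement. *ICALP*.

Kozachinskiy, A. 2024. Lower bounds on transformers with infinite precision. arXiv preprint.

Krebs, A.; and Verbitsky, O. 2015. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. *LICS*.

Kummer, L.; Moustafa, S.; Ehrlich, A.; Bause, F.; Nennstiel, M.; Wałęga, P. A.; and Kriege, N. M. 2026. A unifying relational perspective on expressive lottery tickets. *ICML*. arXiv:2608.18819.

Loukas, A. 2020. What graph neural networks cannot learn: Depth vs width. *ICLR*.

Pollack, R.; and Roy, M.-F. 1993. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

Rosenbluth, E.; Tönshoff, J.; and Grohe, M. 2023. Some might say all you need is sum. *IJCAI*.

Rossi, E.; Chamberlain, B.; Frasca, F.; Eynard, D.; Monti, F.; and Bronstein, M. 2020. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637.

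Sälzer, M.; Wałęga, P. A.; and Lange, M. 2025. The logical expressiveness of temporal GNNs via two-dimensional product logics. *NeurIPS*. arXiv:2505.11930.

Souza, A.; Mesquita, D.; Kaski, S.; and Garg, V. 2022. Provably expressive temporal graph networks. *NeurIPS*.

Stamm, F.; Naima, M.; and Schaub, M. 2025. Efficient sampling of temporal networks with preserved causality structure. arXiv:2501.09856.

Wałęga, P. A.; and Rawson, M. 2025. Expressive power of temporal message passing. *AAAI*. Theorem numbers refer to arXiv:2408.09918.

Warren, H. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.

Xu, D.; Ruan, C.; Körpeoglu, E.; Kumar, S.; and Achan, K. 2020. Inductive representation learning on temporal graphs. *ICLR*.

Yao, A. 1979. Some complexity questions related to distributive computing. *STOC*.

# Appendix

Besides (WR), we use three classical facts.

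- **(F1)** The zero set of a nonzero real-analytic function on $\mathbb R^m$ has Lebesgue measure zero.
- **(F2)** A continuous map from the unit sphere of $\mathbb R^{m}$ to $\mathbb R^{m'}$, with $m'<m$, takes the same value at some pair $x,-x$ (Borsuk 1933).
- **(F3)** Any $m\ge1$ real polynomials of degree at most $\Delta$ in $e$ variables realise $O(m^e)$ sign vectors in $\{-,0,+\}^m$. The implied constant depends only on $\Delta$ and $e$ (Warren 1968; Pollack and Roy 1993).

## Proof Details for the Weisfeiler-Leman Characterisation

Fix a temporal graph. Let $M_j^m(v)=\{\!\{\mathsf{glob}^m(u,t_j)\mid\{u,v\}\in E_j\}\!\}$. For $0\le i\le n$, write $u\sim_i^\ell v$ if $M_j^m(u)=M_j^m(v)$ for all $1\le j\le i$ and all $m<\ell$. Write $u\approx_i v$ if $u\sim_i^\ell v$ for all $\ell$. These equivalence relations get finer as $i$ or $\ell$ grows, and both $\sim_0^\ell$ and $\sim_i^0$ have a single class.

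The label $t_i-t_j$ identifies $j$, and each colour determines the colours of earlier rounds. Hence, for $i\ge 1$:

**(A1)** $\mathsf{glob}^\ell(u,t_i)=\mathsf{glob}^\ell(v,t_i)$ if and only if $c_i(u)=c_i(v)$ and $u\sim_i^\ell v$.

Applying (A1) to the elements of $M_i^\ell$ gives:

**(A2)** $u\sim_i^{\ell+1}v$ if and only if $u\sim_{i-1}^{\ell+1}v$ and, for each class $X$ of $\sim_i^\ell$ and each colour $x$, the nodes $u$ and $v$ have equally many $G_i$-neighbours in $X\cap c_i^{-1}(x)$.

**Proof of Theorem 1.** Let $k_i\le N$ be the number of classes of $\approx_i$. We show by induction on $i$ that $\sim_i^\ell$ equals $\approx_i$ for all $\ell\ge k_i-1$. This is trivial for $i=0$.

Let $i\ge1$ and $\ell_0=k_{i-1}-1$. For $\ell\ge\ell_0$, the relation $\sim_{i-1}^{\ell+1}$ equals $\approx_{i-1}$. By (A2), $\sim_i^{\ell+1}$ is then obtained from $\sim_i^\ell$ by an operation that does not depend on $\ell$. So the sequence $\sim_i^{\ell_0},\sim_i^{\ell_0+1},\dots$ is strictly refined in each step until it becomes constant and equal to $\approx_i$.

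The first term of this sequence refines $\sim_{i-1}^{\ell_0}$, so it has at least $k_{i-1}$ classes. Hence there are at most $k_i-k_{i-1}$ strict steps. The sequence is therefore constant from round $\ell_0+k_i-k_{i-1}=k_i-1$ on. Together with (A1), this proves the statement for $\mathsf{glob}$.

For fixed $t$, the partition of $V$ induced by $\mathsf{loc}^{\ell+1}(\cdot,t)$ refines the one induced by $\mathsf{loc}^{\ell}(\cdot,t)$, and is obtained from it by an operation independent of $\ell$. So it is constant from round $N-1$ on.

The last statement follows from the disjoint union described after (WR). ∎

**Proof of Theorem 2.** Let $g$ be the identity and use the layers
$$\mathbf h_v^{(\ell)}(t)=\exp\big(a_\ell\cdot\mathbf h_v^{(\ell-1)}(t)-b_\ell\big)+\sum_{(u,s)\in\mathcal N(v,t)}\exp\big(a_\ell\cdot\bigstar+b_\ell(t-s)\big).$$
We choose the weights inductively. The right-hand side equals $f_M(a_\ell,b_\ell)$, where $f_M(a,b)=\sum_{(y,r)\in M}e^{a\cdot y+br}$ and the multiset $M$ consists of $(\mathbf h_v^{(\ell-1)}(t),-1)$ and all pairs $(\bigstar,t-s)$.

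Once the earlier layers are fixed, only countably many multisets $M$ occur. Distinct exponentials are linearly independent, so $f_M-f_{M'}$ is a nonzero analytic function whenever $M\ne M'$. By (F1), some $(a_\ell,b_\ell)$ lies outside the zero sets of all these functions.

For this choice, $\mathbf h_v^{(\ell)}(t)$ determines $M$, in which the label $-1$ marks the node's own embedding. By induction, $M$ determines the colour of $(v,t)$ in round $\ell$. The converse implication is (WR). ∎

## Proof Details for Relative Expressiveness

**Proof of Theorem 4.** By (WR), it suffices to compare the Weisfeiler-Leman colours. In Steps 1 and 3, the graph and the time $t$ satisfy Definition 3. The functions defined in these steps do not depend on the graph or on $t$.

**Step 1: (L) is sufficient.** For $r\in\bigcup\mathcal E\cup\{0\}$, choose $f_r:D\to D$ with $\gamma(r)=f_r(\gamma(0))$ for all $\gamma\in\mathcal C$. Define $F_r^0=f_r$ and
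$$F_r^{\ell+1}(x,M)=\big(f_r(x),\{\!\{(F_q^\ell(y),\,q-r)\mid (y,q)\in M,\ q\ge r\}\!\}\big).$$
If $t-r$ is a time point, then $\mathcal N(u,t-r)$ consists of those $(w,t-q)\in\mathcal N(u,t)$ with $q\ge r$, and each such $q$ lies in $\bigcup\mathcal E$. Induction on $\ell$ therefore gives $\mathsf{glob}^\ell(u,t-r)=F_r^\ell(\mathsf{loc}^\ell(u,t))$ for all nodes $u$ and all such $r$. Taking $r=0$ shows that $\mathsf{loc}^\ell$ determines $\mathsf{glob}^\ell$ on the class.

**Step 2: (L) is necessary.** Suppose that $r\in S\in\mathcal E$ and that $\gamma,\gamma'\in\mathcal C$ agree at $0$ but not at $r$. Take the time points $-q$ for $q\in S\cup\{0\}$, and two nodes $v,u$ joined with history $S$. Give $v$ the history $\gamma$. Give $u$ the history $\gamma$ in one graph and $\gamma'$ in another.

The two graphs have the same edges, and the same colours at time $0$, so all local colours of $(v,0)$ agree. The unique pair labelled $r$ in $\mathsf{glob}^1(v,0)$ differs between them.

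**Step 3: (G) is sufficient.** Let $\mathcal E=\{S\}$. Choose $r\in S$ and $f:D\to D$ with $\gamma(0)=f(\gamma(r))$ for all $\gamma\in\mathcal C$. Define $\Phi^0=f$ and
$$\Phi^{\ell+1}(x,M)=\big(f(x),\{\!\{(\Phi^\ell(y),q)\mid (y,0)\in M,\ q\in S\}\!\}\big).$$
Suppose that there is an edge at some time up to $t$. Then $t-r$ is a time point, and its edges are exactly the pairs with history $S$. Induction on $\ell$ gives $\mathsf{loc}^\ell(u,t)=\Phi^\ell(\mathsf{glob}^\ell(u,t-r))$ for all $u$. So if $\mathsf{glob}^{\ell+1}(v,t)=(x,M)$, then
$$\mathsf{loc}^{\ell+1}(v,t)=\big(x,\{\!\{(\Phi^\ell(y),q)\mid(y,r)\in M,\ q\in S\}\!\}\big).$$
This equation also holds if there are no edges. Thus $\mathsf{glob}^\ell$ determines $\mathsf{loc}^\ell$ on the class.

**Step 4: (G) is necessary.** If (G) fails, we are in one of two cases.

- *Case 1:* $\mathcal E$ contains distinct sets $S$ and $S'$. Put $R=S\cup S'$.
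- *Case 2:* $\mathcal E=\{S\}$, and no age in $S$ determines age $0$. Put $R=S$.

List $R$ as $r_1>\dots>r_k$ and take the time points $t_i=-r_i$. If $r_k>0$, add an edgeless snapshot at $t_{k+1}=0$. Fix $\gamma^*\in\mathcal C$. For $0\le i\le k$, *rung $i$* consists of two nodes $v_i^0,v_i^1$ with history $\gamma^*$.

For $1\le i\le k$, *link $i$* connects $v_{i-1}^a$ to $v_i^b$, for all $a,b\in\{0,1\}$, as follows. Here $\oplus$ is addition modulo $2$.

- *Case 1.* Two of the three distinct sets $S,S',\emptyset$ agree on whether they contain $r_i$. Name them $S_i^0$ and $S_i^1$ so that there is some $q_i\in S_i^0\setminus S_i^1$. Make $\{v_{i-1}^a,v_i^b\}$ an edge exactly at the ages in $S_i^{a\oplus b}$.
- *Case 2.* Choose $\gamma_i^0,\gamma_i^1\in\mathcal C$ that agree at $r_i$ and differ at $0$. Add a *middle node* $m_i^{ab}$ with history $\gamma_i^{a\oplus b}$, and join it to $v_{i-1}^a$ and to $v_i^b$ with history $S$.

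Finally, attach leaves to $v_0^0$, with colour history $\gamma^*$ and edge history $S$, until $|\mathcal N(v_0^0,0)|>|\mathcal N(u,0)|$ for every other node $u$. Both $(v_k^0,0)$ and $(v_k^1,0)$ belong to $\mathcal K(\mathcal C,\mathcal E)$.

*Local models distinguish them.* Consider walks that may use edges of any age. By induction on $m$, the colour $\mathsf{loc}^{m+1}(v,0)$ determines whether some walk of length $m$ from $v$ has prescribed edge ages, prescribed node colours at time $0$, and a last node whose temporal neighbourhood at time $0$ has a prescribed size. The last condition can express that the walk ends in $v_0^0$.

In Case 1, consider walks of length $k$ with edge ages $q_k,\dots,q_1$. In Case 2, consider walks of length $2k$ whose nodes after $1,3,\dots,2k-1$ steps have colours $\gamma_k^0(0),\dots,\gamma_1^0(0)$. To get from rung $k$ to rung $0$, such a walk must cross links $k,\dots,1$ without a detour. The prescribed ages or colours then force it to keep its superscript. Hence such a walk from $v_k^a$ to $v_0^0$ exists if and only if $a=0$.

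*Global models do not distinguish them.* We prove by induction on $i\in\{0,\dots,k\}$ that
$$v_j^0\approx_i v_j^1\quad\text{for all }j\ge i.\tag{$*_i$}$$
Statement $(*_0)$ is trivial. For $i\ge1$, let $\sigma$ be the permutation that swaps $v_j^0$ and $v_j^1$ for all $j\ge i$. In Case 2, it also maps $m_i^{ab}$ to $m_i^{a,1-b}$, and $m_j^{ab}$ to $m_j^{1-a,1-b}$ for $j>i$. It fixes all other nodes.

First, $\sigma$ is an automorphism of the coloured snapshot $G_i$. It fixes the leaves and the links $j<i$, and it preserves $a\oplus b$ in the links $j>i$. In link $i$, the edges and colours at age $r_i$ do not depend on $a\oplus b$.

Second, $\sigma(u)\approx_{i-1}u$ for every $u$. For rung nodes this follows from $(*_{i-1})$. Let $u$ be a middle node of a link $j\ge i$. In each snapshot $G_h$ with $h<i$, each of $u$ and $\sigma(u)$ has exactly two neighbours, one in rung $j-1$ and one in rung $j$. By $(*_{i-1})$ and (A1), the two nodes of either rung have equal global colours at time $t_h$ in all rounds. So $M_h^\ell(u)=M_h^\ell(\sigma(u))$ for all $\ell$, as required.

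We now show by induction on $\ell$ that $u\sim_i^\ell\sigma(u)$ for all $u$. This is trivial for $\ell=0$. If it holds for $\ell$, then $\sigma$ maps each set $X\cap c_i^{-1}(x)$ in (A2) onto itself. It also maps the $G_i$-neighbours of $u$ onto those of $\sigma(u)$. As $\sigma(u)\approx_{i-1}u$, statement (A2) gives $u\sim_i^{\ell+1}\sigma(u)$. This proves $(*_i)$.

In particular, $v_k^0\approx_k v_k^1$. An edgeless final snapshot does not change this relation. By (A1), $(v_k^0,0)$ and $(v_k^1,0)$ have equal global colours in all rounds. ∎

## Proof Details for the Cost of Local Simulation

**Proof of Theorem 6.**

*Part 1.* Let $\mathbf h$ denote the embeddings of $\mathcal A$. To define $\mathbf h$ at the times $0,-1,\dots,2-n$, prepend edgeless snapshots with the same colours. This does not change $\mathbf h$ at the original time points.

The embedding of $(v,t)$ at layer $\ell\ge 1$ of $\mathcal B$ will be the vector $y$ with blocks $y[r]=\mathbf h_v^{(\ell)}(t-r)$, for $0\le r<n$. At layer $0$ we read $y[r]$ as $y$ itself, which is correct by colour-persistence. The time encoding of $\mathcal B$ is the identity. Given a node's previous embedding $y$ and its multiset $M$ of messages, $\mathcal B$ computes the new block $r$ as
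$$\mathsf{COM}^{(\ell)}\Big(y[r],\ \mathsf{AGG}^{(\ell)}\{\!\{(z[q],\,g(q-r))\mid(z,q)\in M,\ q\ge r\}\!\}\Big),$$
where $\mathsf{COM}^{(\ell)}$, $\mathsf{AGG}^{(\ell)}$ and $g$ are those of $\mathcal A$. The set $\mathcal N(v,t-r)$ consists of those $(u,t-q)\in\mathcal N(v,t)$ with $q\ge r$. So, by induction, the new block equals $\mathbf h_v^{(\ell)}(t-r)$. The last layer keeps only block $0$. This construction preserves continuity, and $w(\mathcal B)\le n\cdot w(\mathcal A)$.

*Part 2.* Colours are pairs $(\kappa_v,\xi_v)\in\mathbb R^2$. Let $\delta(z)=\max(0,1-|z|)$, which on integers is the indicator of $0$. Below, each sum over $(u,s)$ ranges over $\mathcal N(v,t)$. The model $\mathcal A_d$ computes
$$\begin{aligned}
\mathbf h_v^{(1)}(t)&=(\kappa_v,\xi_v,p_v(t)),\quad\text{where } p_v(t)[k]=\sum_{(u,s)}\delta(t-s)\,\delta(\kappa_u-k)\,\xi_u\ \text{ for }1\le k\le d,\\
\mathbf h_v^{(2)}(t)&=\sum_{k=1}^d\Big|\sum_{(u,s)}\delta(t-s)\big(p_u(s)[k]-\delta(\kappa_u+k)\,\xi_u\big)\Big|,\\
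\mathbf h_v^{(3)}(t)&=\sum_{(u,s)}\mathbf h_u^{(2)}(s).
\end{aligned}$$
It is global and continuous, and its total width is $(d+2)+1+1$.

Let $I=\{1,\dots,n\}\times\{\pm1,\dots,\pm d\}$. For $x,y\in\mathbb R^I$, define $TG(x,y)\in\mathcal P_n$ as follows. Three nodes $o,a,b$ have colour $(0,0)$ and are pairwise adjacent in all $n$ snapshots. For each $(i,k)\in I$, a leaf of colour $(k,x_{i,k})$ is adjacent to $a$, and a leaf of colour $(-k,y_{i,k})$ is adjacent to $b$, both at time $i$ only.

Then $p_a(i)[k]=x_{i,k}$ and $p_b(i)[k]=y_{i,-k}$, while $p$ vanishes at all other nodes. Hence
$$\mathbf h_a^{(2)}(i)=\sum_{k=1}^d|y_{i,-k}-x_{i,-k}|,\qquad \mathbf h_b^{(2)}(i)=\sum_{k=1}^d|x_{i,k}-y_{i,k}|,\qquad \mathbf h_o^{(3)}(n)=\|x-y\|_1 .$$

Let $\mathcal B$ be a continuous local model with $w(\mathcal B)<nd$. Let $\pi(x)\in\mathbb R^{2w(\mathcal B)}$ list the embeddings of $(a,n)$ and $(b,n)$ in all layers $\ell\ge 1$ of $\mathcal B$ on $TG(x,x)$. The map $\pi$ is continuous, and $2w(\mathcal B)<|I|$. By (F2), there is a unit vector $x$ with $\pi(x)=\pi(-x)$.

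We claim that, at time $n$ and in every layer of $\mathcal B$:

- each of $o,a,b$ has the same embedding in $TG(x,x)$, $TG(-x,-x)$ and $TG(x,-x)$;
- in $TG(x,-x)$, the leaves of $a$ have the same embeddings as in $TG(x,x)$, and the leaves of $b$ have the same embeddings as in $TG(-x,-x)$.

This holds at layer $0$. For the inductive step, recall that a local update at time $n$ reads only embeddings at time $n$. So $o$ receives the same inputs in all three graphs. In $TG(x,-x)$, the node $a$ and its leaves receive the same inputs as in $TG(x,x)$, while $b$ and its leaves receive the same inputs as in $TG(-x,-x)$. The equality $\pi(x)=\pi(-x)$ completes the step.

Thus $\mathcal B$ has the same output at $(o,n)$ on $TG(x,x)$ and $TG(x,-x)$. The outputs of $\mathcal A_d$ there are $0$ and $2\|x\|_1\ge2$. So $\mathcal B$ errs by at least $1$ on one of the two graphs. ∎

**Proof of Theorem 8.** Let $\varphi(z)=\max(0,z)-\max(0,z-1)$, which clips $z$ to $[0,1]$. With sums over $(u,s)\in\mathcal N(v,t)$, put
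$$\begin{aligned}
\mathbf h_v^{(1)}(t)&=\varphi\Big(\sum\varphi\big(1-(t-s)\big)-1\Big),\\
\mathbf h_v^{(2)}(t)&=\varphi\Big(\sum\varphi\big(\mathbf h_u^{(1)}(s)-(t-s)\big)\Big),\\
\mathbf h_v^{(3)}(t)&=\varphi\Big(\sum\mathbf h_u^{(2)}(s)\Big).
\end{aligned}$$
On discrete graphs all these values are $0$ or $1$. The first layer marks the nodes whose current degree is at least two. The second marks their current neighbours. Hence the third decides $Q$.

For the lower bound, write $[n]=\{1,\dots,n\}$. For $A,B\subseteq[n]$, let $TG(A,B)$ be the featureless discrete graph with $n$ snapshots and nodes $v_1,\dots,v_4$ in which:

- $\{v_1,v_2\}$ is an edge at the times in $A$;
- $\{v_2,v_3\}$ is an edge at all times;
- $\{v_3,v_4\}$ is an edge at the times in $B$.

Then $Q$ holds at $(v_1,n)$ if and only if $A\cap B\ne\emptyset$. Suppose that a piecewise polynomial local model with $L$ layers decides $Q$ on all these graphs. We say that it *rejects* $(A,B)$ if its output at $(v_1,n)$ is not positive. Below, all constants, degree bounds and $O(\cdot)$ terms depend only on the model.

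**Step 1: Cells.** Split the computation at time $n$ into $2L$ steps, alternating between aggregation and combination. Let $z_j$ be the concatenation of the vectors held by the four nodes after $j$ steps. After an aggregation step, a node holds both its embedding and the aggregate. Each $z_j$ has constant dimension, and $z_0$ is a fixed vector.

For each step $j$ we define a family $P_j$ of polynomials in the coordinates of $z_{j-1}$, independently of $A$ and $B$.

- For a combination step, $P_j$ contains the tests of $\mathsf{COM}$, applied to the vector of each node.
- For an aggregation step, substitute the embedding of each node and each of the constants $g(0),\dots,g(n-1)$ into the tests and pieces of $\mathsf{MSG}$. Then $P_j$ contains the resulting tests, and all differences between two coordinate polynomials of resulting pieces.

So $P_j$ consists of $O(n^2)$ polynomials of bounded degree. A *cell* of $P_j$ is the set of all points realising one sign vector.

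In an aggregation step, on a given cell, every possible message is a fixed polynomial map, and the order among the coordinates of all messages is fixed. Hence the sum, mean or maximum of any fixed collection of messages is a polynomial on that cell. The collections received by $v_1$ and $v_2$ depend only on $A$. Those received by $v_3$ and $v_4$ depend only on $B$. In a combination step, the cell fixes the piece used by each node.

Consequently, for each cell $C$ of $P_j$ there are polynomial maps $p_{j,C,A}$ and $q_{j,C,B}$ of bounded degree such that
$$z_{j-1}\in C\quad\Longrightarrow\quad z_j=\big(p_{j,C,A}(z_{j-1}),\ q_{j,C,B}(z_{j-1})\big).\tag{1}$$

The *trace* of $(A,B)$ is the sequence $\tau=(C_1,\dots,C_{2L})$ of cells with $z_{j-1}\in C_j$. By (F3), there is a constant integer $c\ge1$ such that there are at most $n^c$ traces for every $n\ge2$.

**Step 2: For a fixed trace, $A$ acts through constantly many reals.** Fix a trace $\tau$. Let $\theta_\tau(A)\in\mathbb R^e$ list the coefficients of the maps $p_{j,C_j,A}$, for all $j$ and all monomials up to the degree bound. The number $e$ is a constant. For $\theta\in\mathbb R^e$, let $p_j^\theta$ be the maps with coefficients $\theta$. Given $B$, define
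$$Z_0(\theta)=z_0,\qquad Z_j(\theta)=\big(p_j^\theta(Z_{j-1}(\theta)),\ q_{j,C_j,B}(Z_{j-1}(\theta))\big).$$
Each $Z_j$ is a polynomial map in $\theta$ of bounded degree.

By (1) and induction on $j$, the pair $(A,B)$ has trace $\tau$ if and only if $Z_{j-1}(\theta_\tau(A))\in C_j$ for all $j$. In that case $Z_j(\theta_\tau(A))=z_j$ for all $j$. So whether $(A,B)$ has trace $\tau$ and is rejected is determined by the signs at $\theta_\tau(A)$ of $O(n^2)$ polynomials of bounded degree. These polynomials depend on $\tau$ and $B$, but not on $A$.

**Step 3: Counting.** Put $k=2c$ and
$$W_\tau(A)=\big\{(b_1,\dots,b_k)\in[n]^k\ \big|\ (A,\{b_1,\dots,b_k\})\text{ has trace }\tau\text{ and is rejected}\big\}.$$
Let $U_\tau(A)\subseteq[n]$ be the set of all entries of tuples in $W_\tau(A)$. Since the model is correct, $A\cap U_\tau(A)=\emptyset$.

By Step 2, for fixed $\tau$ the set $W_\tau(A)$ is determined by the signs at $\theta_\tau(A)$ of $O(n^{k+2})$ polynomials that do not depend on $A$. By (F3), it takes $n^{O(1)}$ values as $A$ varies. Hence the family $\mathcal U$ of all sets $U_\tau(A)$, over all $\tau$ and $A$, has size $n^{O(1)}$.

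Now let $|A|\le n/2$. At least $(n/2)^k$ tuples avoid $A$, and all of them lead to rejection. So some trace $\tau$ satisfies
$$|U_\tau(A)|^k\ \ge\ |W_\tau(A)|\ \ge\ (n/2)^k\,n^{-c}\ =\ (\sqrt n/2)^k .$$
Thus $A$ is disjoint from a member of $\mathcal U$ of size at least $\sqrt n/2$. Each such member is disjoint from at most $2^{\,n-\sqrt n/2}$ subsets of $[n]$. There are at least $2^{n-1}$ sets $A$ with $|A|\le n/2$, so
$$2^{n-1}\le n^{O(1)}\cdot2^{\,n-\sqrt n/2}.$$
This fails for large $n$, a contradiction. ∎
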